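\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\vect}{\operatorname{vec}}

\title{A Short Proof that MLPs Store Facts Efficiently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gated MLP with one hidden layer can store any map from $n$ generic keys to $N$ values using
$O(\rho^{-2}n\log N)$ parameters, where $\rho$ is the decodability of the value embeddings.
This is the main theorem of \citet{dugan}. We give a self-contained proof, about a page long, for
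the same construction and every non-polynomial analytic activation. We show that 1) the encoder
works because a nonzero polynomial in one variable has finitely many roots, and 2) the decoder
works because, wherever it fails, deleting the cross term of a Gaussian density can only increase
that density. The proof needs no rank formula for structured matrices and no concentration
inequality.
\end{abstract}

\section{Introduction}

Language models appear to keep much of their factual knowledge in their MLP layers, as associations
between keys and values \citep{geva}. One way to learn how many parameters this takes is to write
down weights that store a given set of facts. \citet{nichani} did so for random spherical
embeddings, with a polylogarithmic number of parameters per fact. \citet[Theorem~4.3.1]{dugan}
reduced this to $O(\rho^{-2}\log N)$ per fact, for generic keys and any $N$ values of decodability
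$\rho>0$. Their MLP has two parts: an \emph{encoder} sends each key to a short code for its value,
and a linear \emph{decoder} expands the code.

The construction is easy to state, but its analysis passes through a chain of rank lemmas and the
Johnson--Lindenstrauss lemma. These serve to answer two questions:
\begin{enumerate}[label=\textbf{Q\arabic*:}]
\item \textbf{Why can $\lceil n/d\rceil$ gated neurons fit arbitrary labels on $n$ generic keys in
$\R^d$?}
\item \textbf{Why are codes of length $O(\rho^{-2}\log N)$ long enough?}
\end{enumerate}
We answer each with one computation.

\textbf{Q1:} In Section~\ref{sec:enc}, we test the encoder on gates that all read the first input
coordinate, at scales $2,4,\dots,2^h$. The coefficients of any linear relation among the resulting
features form a polynomial that vanishes at $2^p$ for each power $t^p$ present in the Taylor series
of the activation. There are infinitely many such $p$, so the relation is trivial.

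\textbf{Q2:} In Section~\ref{sec:dec}, we use the fact that decoding depends only on the signs of
certain inner products. Where a Gaussian projection gets a sign wrong, the joint density of the two
projected vectors is at most $(1-\rho^2)^{m/2}$ times another probability density, where $m$ is the
code length. Integrating gives the failure bound.

A union bound then gives the theorem (Section~\ref{sec:full}). The entire proof is in
Section~\ref{sec:constructions}; nothing in it is deferred.

\section{Preliminaries}

\subsection{Definitions}

\paragraph{Storing a fact set.}
We work in the setting of \citet{dugan}. The keys $\mb k_1,\dots,\mb k_n\in\R^d$ are the rows of
$\mb K$, and the distinct values $\mb v_1,\dots,\mb v_N\in\R^d$ are the rows of $\mb V$, with
$N\ge2$. A \emph{fact set} is a map $f:[n]\to[N]$. A network $\MLP:\R^d\to\R^d$ \emph{stores} $f$ if
\begin{equation}\label{eq:store}
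\ip{\mb v_{f(i)}-\mb v_j}{\MLP(\mb k_i)}>0\qquad\text{for all $i\in[n]$ and $j\ne f(i)$.}
\end{equation}

\paragraph{Decodability.}
The \emph{decodability} of $\mb V$ is
\begin{equation}\label{eq:rho}
\rho=\rho(\mb V)=\max_{\|\mb u_1\|=\dots=\|\mb u_N\|=1}\ \min_{j\ne j'}\
\frac{\ip{\mb v_j-\mb v_{j'}}{\mb u_j}}{\|\mb v_j-\mb v_{j'}\|}\ \le\ 1 .
\end{equation}
We fix unit vectors $\mb u_1,\dots,\mb u_N$ that attain the maximum.

\paragraph{Activations and generic keys.}
The activation $\sigma:\R\to\R$ is real analytic and not a polynomial; Swish and GELU are examples.
A statement holds for \emph{generic} $\mb K$ if it holds whenever $P(\mb K)\neq0$, for some nonzero
polynomial $P$. Such keys form a Zariski open set of full measure.

We use two standard facts about a real analytic function on $\R^q$ that is not identically zero:
its Taylor series at the origin is nonzero, and its zero set has Lebesgue measure zero
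\citep[see][]{mityagin}. By the first, the expansion $\sigma(t)=\sum_{p\ge0}s_pt^p$ near $0$ has
infinitely many nonzero coefficients.

\subsection{Related Work}

The construction we analyze, its division into an encoder and a decoder, and the quantity $\rho$ are
due to \citet{dugan}. More recently, \citet{garcia} analyzed a bilinear Hebbian construction. For
general embeddings their bound has factors that depend on the keys, so it is a different theorem.

The rank statement behind the encoder has several earlier proofs. \citet[Lemma~E.1]{jzhang} use a
block decomposition, and \citet{madden} expand minors by the Cauchy--Binet formula. \citet{dugan}
place the keys on coordinate axes, split the rank into blocks, and reduce to the independence of the
dilates $\sigma(t),\sigma(2t),\sigma(3t),\dots$, which they prove by a limit of Taylor
coefficients. (They also give a general rank criterion by matroid union, which their main theorem
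can do without.) The closest argument to ours is that of \citet{yzhang}. Their Proposition~2 proves
independence of neurons and their derivatives for all nonzero weights that are distinct up to sign,
by working along generic directions, and they pass from independent functions to generic sample
points as we do. The use of Taylor coefficients, and the step from one example to generic keys, come
from these works. Our simplification is the choice of parallel gates in geometric progression,
which replaces the blocks, directions and limits by a count of roots.

For the decoder, it is classical that a random projection \citep{jl} converts margin $\rho$ into
dimension $O(\rho^{-2}\log N)$ \citep{bendavid,arriaga}. \citet{durrant} observed that one can study
the sign of an inner product directly. They computed the exact probability that a Gaussian
projection to $\R^m$ flips the sign for unit vectors with inner product $\gamma$, and bounded it by
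$e^{-m\gamma^2/2}$; see also \citet[Lemma~1.1]{kaban}. Thus the estimate we need is theirs. We
derive it by a change of measure which amounts to the optimal Chernoff tilt, but which can be read
off the density without computing a moment generating function or optimizing a parameter.

\section{MLP Construction}\label{sec:constructions}

Algorithm~\ref{alg:mlp} restates the construction of \citet{dugan}, with an explicit code length
$m$. The matrix $\mb M$ is defined in Section~\ref{sec:enc}, $\vect$ concatenates the rows of a
matrix, and $\odot$ is the entrywise product. We treat the encoder, then the decoder, and then
combine them.

\begin{algorithm}[ht]
\caption{Fact-Storing MLP \citep{dugan}}\label{alg:mlp}
\begin{algorithmic}[1]
\REQUIRE Keys $\mb K$, values $\mb V$ with $\rho>0$, fact set $f$, failure probability
$\delta\in(0,1)$
\STATE Set $h=\lceil n/d\rceil$ and $m=\lceil 2\rho^{-2}\ln(N^2/\delta)\rceil$
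\STATE Sample $\mb D\in\R^{d\times m}$ and $\mb G^{(1)},\dots,\mb G^{(m)}\in\R^{h\times d}$ with
i.i.d.\ $\mathcal N(0,1)$ entries
\STATE Give value $j$ the code $\mb c_j=\mb D^\top\mb u_j\in\R^m$
\STATE For each $\ell\in[m]$, solve
$\mb M(\mb K,\mb G^{(\ell)})\vect(\mb A^{(\ell)})=(\mb c_{f(i)}[\ell])_{i\in[n]}$ for
$\mb A^{(\ell)}\in\R^{h\times d}$
\STATE Stack the blocks into $\mb G,\mb A\in\R^{mh\times d}$, and let
$\mb E=\mb I_m\otimes\mb 1_h^\top$, which sums each block
\STATE \textbf{return} $\MLP(\mb x)=\mb D\mb E\,\big(\sigma(\mb G\mb x)\odot(\mb A\mb x)\big)$
\end{algorithmic}
\end{algorithm}

\subsection{The Encoder}\label{sec:enc}

\paragraph{Encoder structure.}
Each coordinate of the code is computed by one block of $h$ neurons. In this subsection
$\mb G,\mb A\in\R^{h\times d}$ denote a single block, with rows $\mb g_r$ and $\mb a_r$. Its output
is
\[
\sum_{r=1}^h\sigma(\ip{\mb g_r}{\mb x})\ip{\mb a_r}{\mb x}=\ip{\phi_{\mb G}(\mb x)}{\vect(\mb A)},
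\qquad
\phi_{\mb G}(\mb x)=\big(\sigma(\ip{\mb g_r}{\mb x})\,\mb x\big)_{r\in[h]}\in\R^{hd}.
\]
Let $\mb M(\mb K,\mb G)$ be the $n\times hd$ matrix with rows $\phi_{\mb G}(\mb k_i)$. Since
$hd\ge n$, we may let $\Delta(\mb K,\mb G)$ be the determinant of its first $n$ columns. If
$\Delta(\mb K,\mb G)\ne0$, the block can fit any $n$ labels.

\begin{lemma}\label{lem:enc}
For generic $\mb K$, we have $\Delta(\mb K,\mb G)\ne0$ for almost every $\mb G$.
\end{lemma}

\begin{proof}
\emph{One example.} Let $\mb G_0$ have rows $\mb g_r=2^r\mb e_1$. Suppose that
$(\mb a_1,\dots,\mb a_h)\in\R^{hd}$ is orthogonal to $\phi_{\mb G_0}(\mb x)$ for all
$\mb x\in\R^d$, and put $\mb a(z)=\sum_{r=1}^h z^r\mb a_r$. For $\mb x$ near $\mb 0$,
\[
0=\sum_{r=1}^h\sigma(2^rx_1)\ip{\mb a_r}{\mb x}=\sum_{p\ge0}s_p\,x_1^p\,\ip{\mb a(2^p)}{\mb x}.
\]
The $p$th term is homogeneous of degree $p+1$, so every term vanishes identically. Hence
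$\mb a(2^p)=\mb 0$ whenever $s_p\ne0$. Each coordinate of $\mb a(z)$ is then a polynomial with
infinitely many roots, so all the $\mb a_r$ are zero.

Therefore the vectors $\phi_{\mb G_0}(\mb x)$ span $\R^{hd}$, and their truncations to the first $n$
coordinates span $\R^n$. Choose $n$ truncations that form a basis, and let $\mb K_0$ have the
corresponding points $\mb x$ as its rows. Then $\Delta(\mb K_0,\mb G_0)\ne0$.

\emph{Generic keys.} The entries of $\mb M(\mb K,\mb G)$ are analytic in $\mb G$, and their Taylor
coefficients at $\mb G=\mb 0$ are polynomials in $\mb K$. The same is thus true of $\Delta$. Since
$\Delta(\mb K_0,\cdot)\not\equiv0$, some Taylor coefficient $P$ of $\Delta$ has $P(\mb K_0)\ne0$.
Whenever $P(\mb K)\ne0$, the analytic function $\Delta(\mb K,\cdot)$ is not identically zero, so it
is nonzero almost everywhere.
\end{proof}

\subsection{The Decoder}\label{sec:dec}

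\paragraph{Decoder structure.}
The decoder maps the code $\mb c_j$ to $\mb D\mb c_j=\mb D\mb D^\top\mb u_j$. We need this vector to
have a positive inner product with every $\mb v_j-\mb v_{j'}$, $j'\neq j$, as $\mb u_j$ does.

\begin{lemma}\label{lem:dec}
Let $\mb w,\mb u\in\R^d$ be unit vectors with $\gamma=\ip{\mb w}{\mb u}>0$, and let
$\mb D\in\R^{d\times m}$ have i.i.d.\ $\mathcal N(0,1)$ entries. Then
\[
\Pr\big[\ip{\mb w}{\mb D\mb D^\top\mb u}\le0\big]\le(1-\gamma^2)^{m/2}.
\]
\end{lemma}

\begin{proof}
Put $\mb x=\mb D^\top\mb w$ and $\mb y=\mb D^\top\mb u$, so that the event is
$\ip{\mb x}{\mb y}\le0$. If $\gamma=1$, then $\mb x=\mb y$ and the event has probability zero.
Otherwise let $\tau=1-\gamma^2>0$. The $m$ pairs $(x_\ell,y_\ell)$ are independent centered
Gaussian pairs with unit variances and covariance $\gamma$, so $(\mb x,\mb y)$ has density
\[
\tau^{m/2}\cdot\frac1{(2\pi\tau)^m}
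\exp\Big(-\frac{\|\mb x\|^2+\|\mb y\|^2}{2\tau}\Big)
\cdot\exp\Big(\frac{\gamma\ip{\mb x}{\mb y}}{\tau}\Big).
\]
On the event, the last factor is at most $1$. The middle factor is the density of
$\mathcal N(\mb 0,\tau\mb I_{2m})$, so the integral over the event is at most $\tau^{m/2}$.
\end{proof}

\subsection{Full MLP Construction}\label{sec:full}

\begin{theorem}[Full construction; \citealp{dugan}]\label{thm:main}
Let $\sigma$ be analytic and not a polynomial, let $\mb K$ be generic, and let $\mb V$ be any value
embeddings with $\rho=\rho(\mb V)>0$. With probability greater than $1-\delta$ over $\mb D$ and
$\mb G$, simultaneously for all fact sets $f:[n]\to[N]$, the linear systems in
Algorithm~\ref{alg:mlp} are solvable and the resulting MLP stores $f$.

Its weight matrices $\mb G$, $\mb A$ and $\mb D\mb E$ have $3md\lceil n/d\rceil$ entries in total.
For $\delta=1/3$ and $d=O(n)$, this number is
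\[
\Theta\big(\rho^{-2}\,n\log N\big).
\]
For every $d$, all but $mn$ of the weights can be chosen independently of $f$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:enc}, almost surely $\Delta(\mb K,\mb G^{(\ell)})\ne0$ for all $\ell\in[m]$. The
systems are then solvable for every $f$, and any solution gives $\MLP(\mb k_i)=\mb D\mb c_{f(i)}$
for all $i$.

For $j\ne j'$, apply Lemma~\ref{lem:dec} with $\mb u=\mb u_j$ and
$\mb w=(\mb v_j-\mb v_{j'})/\|\mb v_j-\mb v_{j'}\|$. Here $\gamma\ge\rho$ by \eqref{eq:rho}, so
\[
\Pr\big[\ip{\mb v_j-\mb v_{j'}}{\mb D\mb c_j}\le0\text{ for some }j\ne j'\big]
\le N(N-1)\,e^{-m\rho^2/2}<\delta .
\]
Outside this event, \eqref{eq:store} holds for every $f$.

Each of $\mb G$, $\mb A$ and $\mb D\mb E$ has $mhd$ entries, where $n\le hd<n+d$. For $\delta=1/3$
we have $m=\Theta(\rho^{-2}\log N)$, which gives the count. Finally, only $\mb A$ depends on $f$,
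and since $\Delta(\mb K,\mb G^{(\ell)})\ne0$ we may take each $\vect(\mb A^{(\ell)})$ to vanish
outside its first $n$ coordinates.
\end{proof}

\paragraph{Comparison with the original statement.}
The parameter count follows the conventions of \citet{dugan}. Their count also has an $O(md)$ term,
which they drop in the regime $d=o(n)$; some such condition is needed to count all the weights,
since a single neuron has $d$ inputs. In both proofs $\Theta$ describes the size of the constructed
network, and is not a lower bound for other MLPs.

The choice $\delta=1/3$ gives their success probability of more than $2/3$. Their Theorem~B.5.3 asks
for $m\ge32\rho^{-2}\ln(4N(N-1)/\delta)$, so controlling only signs reduces the leading constant
from $32$ to $2$. Our polynomial $P$ depends only on $n$, $d$ and $\sigma$, so one Zariski open set
of keys serves for all $\mb V$ and $f$. Table~\ref{tab:proofs} compares the arguments.

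\begin{table}[ht]
\centering\small
\caption{The steps specific to each route. Every route also uses analyticity to pass from one example
to generic keys, and a union bound over pairs of values. The middle row combines the closest
ingredients from other work.}
\label{tab:proofs}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.25\linewidth}
>{\raggedright\arraybackslash}p{0.36\linewidth}
>{\raggedright\arraybackslash}p{0.31\linewidth}@{}}
\toprule
 & Encoder & Decoder\\
\midrule
\citet{dugan}
& Independence of dilates by a limit; generic rank of $\sigma(\mb x\mb y^\top)$; block-sparse keys;
additivity of rank over blocks
& $\chi^2$ tail bound; polarization; comparison of distortion with margin\\
\citet{yzhang} with \citet{durrant}
& Independence for all admissible gates, through generic directions
& Exact flipping probability, and an estimate of it\\
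This paper
& A polynomial with infinitely many roots is zero
& One factor of a density is at most $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Both halves of the proof are short because they establish only what storage requires. The encoder
needs independent features for just one choice of gates, so we may pick gates for which independence
is a statement about polynomials. The decoder needs correct signs, so there is no need to show that
the projection approximately preserves lengths or inner products.

Theorem~\ref{thm:main}, like the theorem it reproves, counts real parameters. We do not bound the
condition number of $\mb M$, and we make no claim about bit complexity or about use inside a
Transformer, which \citet{dugan} and \citet{garcia} study separately.

\appendix
\section{Other Encoders}

\citet{dugan} also discuss non-gated and ReLU versions of their construction. These are not needed
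for Theorem~\ref{thm:main}, and we include them for completeness. Both arguments adapt known ideas:
the finite differences of \citet{bubeck}, and the grouping of inputs $d$ at a time of \citet{baum}.

\subsection{Non-Gated Analytic Encoders}

The derivative $\sigma'$ is again analytic and not a polynomial. Apply Theorem~\ref{thm:main} to
$\sigma'$ to get weights that store $f$. At each key $\mb x=\mb k_i$,
\[
\mb D\mb E\,\frac{\sigma\big((\mb G+\varepsilon\mb A)\mb x\big)-\sigma(\mb G\mb x)}{\varepsilon}
\ \longrightarrow\ \mb D\mb E\,\big(\sigma'(\mb G\mb x)\odot(\mb A\mb x)\big)
\qquad\text{as }\varepsilon\to0 .
\]
Condition \eqref{eq:store} consists of finitely many strict inequalities. So for small
$\varepsilon>0$ the left side, which is a non-gated MLP of width $2mh$, also stores $f$.

\subsection{ReLU Encoders}

Here we allow biases. For generic $\mb K$, the keys have distinct first coordinates and any $d$ or
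fewer of them are linearly independent. Sort the keys by increasing first coordinate, and cut the
list into consecutive nonempty groups $B_1,\dots,B_h$ of size at most $d$. Choose $b_r$ strictly
below the first coordinates in $B_r$ and strictly above those in earlier groups. Let $\psi$ be
either $\ReLU$ or the step function $\mb 1\{t>0\}$. Given labels $o_1,\dots,o_n$, consider
\[
\sum_{r=1}^h\psi(\mb k_i[1]-b_r)\,\ip{\mb a_r}{\mb k_i}=o_i,\qquad i\in[n].
\]
The equations for $B_r$ involve only $\mb a_1,\dots,\mb a_r$, and in each of them
$\ip{\mb a_r}{\mb k_i}$ has a positive coefficient. The keys in $B_r$ are independent, so we can
solve for $\mb a_1,\dots,\mb a_h$ in turn.

Taking $\psi=\ReLU$ gives a gated block of width $h$. Taking the step function gives a non-gated
ReLU block of width $2h$, because
\[
\mb 1\{t>0\}\,y=\ReLU(\lambda t+y)-\ReLU(\lambda t)\qquad\text{whenever }\lambda|t|>|y|,
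\]
and one large $\lambda$ works for all the pairs $(t,y)=(\mb k_i[1]-b_r,\ip{\mb a_r}{\mb k_i})$.
Either block fits arbitrary labels, so $m$ such blocks map each $\mb k_i$ to $\mb c_{f(i)}$. With
the decoder and union bound of Section~\ref{sec:constructions}, the resulting MLP stores $f$ with
$O(m(n+d))$ parameters.

\end{document}
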